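# Winner-takes-all learners estimate densities without score heads, at the price of one derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

A Winner-takes-all density estimator predicts $K$ hypotheses, together with scores giving the masses of their Voronoi cells. We ask how much is lost if the scores are discarded. For densities of Hölder smoothness $s>1$ in dimension $d$, we recover the density from the hypotheses alone, with uniform error $O(K^{-(s-1)/d})$, at every well-spaced stationary point of the training loss. This rate is optimal over local minimizers, whereas the optimal rate with scores is $K^{-s/d}$. For global minimizers on an interval, the optimal rate without scores is $K^{-\max(s/2,\,s-1)}$, so global optimality helps exactly when $s<2$. We prove the corresponding lower bound in dimension two, by showing that the hexagonal quantizer remains exactly optimal for suitable non-uniform densities.

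## 1. Introduction

Winner-takes-all (WTA) training places $K$ hypotheses so as to quantize a conditional distribution. Letzelter et al. (2024) turn them into a density estimator, Voronoi-WTA, in which additional *score heads* supply the mass of each Voronoi cell. In their construction, the hypotheses provide the geometry and the scores provide the probabilities.

The two are not independent, because each hypothesis is the centre of mass of its cell under the unknown density. This suggests a question: **how accurately do the hypotheses alone determine the density, and what do the scores add?**

Zador's theorem gives a qualitative answer for global minimizers, whose points have limiting density proportional to $\rho^{d/(d+2)}$. We obtain sharp answers by using the centroid equations instead of counting points. Our contributions are the following.

1. We construct an estimator that needs neither scores nor global optimality. Its error is $O(K^{-(s-1)/d})$, which for $s>2$ is smaller than that of Voronoi-WTA with exact scores.
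2. We prove in every dimension that, for local minimizers, the scores are worth exactly one derivative.
3. We determine the optimal rate for global minimizers on an interval for all $s>0$, and on the hexagonal torus for $s\ge2$ and square $K$.

## 2. Background

### 2.1 Winner-takes-all training

Fix an input $x$, and write $\rho$ for the conditional density of the target. The target space $\mathcal Y$ is $[0,1]^d$ or a flat torus of volume one. Hypotheses $Z=\{z_1,\dots,z_K\}$ have Voronoi cells $V_k$, risk and scores
$$\mathcal R(Z;\rho)=\int_{\mathcal Y}\operatorname{dist}(y,Z)^2\rho(y)\,dy,\qquad \gamma_k=\int_{V_k}\rho .$$
Throughout, $h=K^{-1/d}$.

### 2.2 Geometrical properties

The *residual* of $Z$ is
$$\eta=\max_k\Big|z_k-\gamma_k^{-1}\int_{V_k}y\,\rho(y)\,dy\Big|.$$
We call $Z$ *centroidal* if $\eta=0$, and *regular* if
$$B(z_k,h/\Lambda)\subset V_k\subset B(z_k,\Lambda h)\qquad\text{for all }k.$$
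Regular local minimizers of the risk are centroidal (Du et al., 1999). We fix $\Lambda\ge3$ large enough that all global minimizers considered below are regular (Lemma B.1).

### 2.3 The recovery problem

For $s,L>0$, let $\mathcal F_s$ be the set of probability densities with $\|\log\rho\|_{C^s}\le L$. Fix an $L^p$ norm, $1\le p\le\infty$. The best error achievable from the hypotheses is
$$H_K^{\rm loc}=\inf_{\mathcal A}\ \sup_{\rho\in\mathcal F_s}\ \sup_Z\ \|\mathcal A(Z)-\rho\|_p,$$
where $\mathcal A$ is any reconstruction rule and $Z$ ranges over the regular local minimizers of $\mathcal R(\cdot;\rho)$. Restricting $Z$ to global minimizers defines $H_K^{\rm opt}\le H_K^{\rm loc}$. Giving $\mathcal A$ the scores as well defines $S_K^{\rm opt}\le S_K^{\rm loc}$.

## 3. Limitations of current estimators

Voronoi-WTA uses an isotropic kernel in each cell, so it takes equal values at $z_k\pm u$ when $|u|<h/\Lambda$. Near a point where $\nabla\rho\neq0$, the true values can differ by order $h$. Its uniform error is therefore at least $c_\rho h$ for every non-constant $C^1$ density, whatever the bandwidth.

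Inverting Zador's law avoids the scores. However, that law is a weak limit without a rate, and it assumes asymptotic optimality, which gradient descent does not guarantee.

## 4. Density approximation from the hypotheses

### 4.1 Centroid-WTA

Write $\langle f\rangle_k$ for the Lebesgue average of $f$ over $V_k$. The centroid equations $\langle(y-z_k)\rho\rangle_k=0$ are linear in $\rho$, and their coefficients depend only on $Z$. We solve them locally.

Let $s>1$ and let $M$ be a large constant. Partition $\mathcal Y$, or a fundamental parallelotope of the torus, into a grid of $\lfloor1/(Mh)\rfloor^d$ congruent blocks. For a block $Q$ with centre $y_Q$, solve the least-squares problem
$$P_Q\in\arg\min\Big\{\sum_{k:\,V_k\cap Q\ne\emptyset}\big|\langle(y-z_k)P\rangle_k\big|^2\ :\ \deg P<s,\ P(y_Q)=1\Big\}$$
over polynomials $P$. Each such problem has bounded size. Set $\hat v=\nabla P_Q/P_Q$ on $Q$, and define
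$$\kappa(a,y)=\exp\int_0^1\hat v\big(a+t(y-a)\big)\cdot(y-a)\,dt,\qquad \hat\rho_Z(y)=\frac{\kappa(0,y)}{\int_{\mathcal Y}\kappa(0,\cdot)} .$$

### 4.2 Adding the scores

When scores are available, we use $\kappa$ as the kernel in the Voronoi-WTA formula:
$$\hat\rho_{Z,\gamma}(y)=\gamma_k\,\frac{\kappa(z_k,y)}{\int_{V_k}\kappa(z_k,\cdot)},\qquad y\in V_k .$$

## 5. Theoretical properties

This section states the results and explains their mechanisms. Complete proofs are in the appendix. All statements are for large $K$, with constants depending only on $\mathcal Y,s,L,\Lambda$.

### 5.1 Convergence without scores

**Proposition 5.1.** *Let $s>1$ and $\rho\in\mathcal F_s$. Let $Z$ be regular with residual $\eta\le h^2$, and put $\tau=h^{s-1}+\eta/h^2$. Then*
$$\sup|\hat v-\nabla\log\rho|\le C\tau,\qquad\|\hat\rho_Z-\rho\|_\infty\le C\tau,\qquad\|\hat\rho_{Z,\gamma}-\rho\|_\infty\le Ch\tau .$$

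**Corollary 5.2.** *Let $s>1$, draw $N$ independent samples from $\rho\in\mathcal F_s$, and take $K=\lfloor(N/\log N)^{d/(2s+d)}\rfloor$. With probability at least $1-1/N$, every regular $Z$ whose points are the sample means of their cells satisfies*
$$\sup|\hat v-\nabla\log\rho|\le C(\log N/N)^{(s-1)/(2s+d)} .$$

This is the classical optimal uniform rate for first derivatives of a density (Stone, 1983). It is attained here from the $k$-means centres, after both the samples and the cluster sizes have been discarded.

### 5.2 The scores are worth one derivative

**Proposition 5.3.** *For every $d\ge1$ and $s>0$,*
$$S_K^{\rm loc}\asymp S_K^{\rm opt}\asymp K^{-s/d},\qquad H_K^{\rm loc}\asymp K^{-\max(s-1,\,0)/d}.$$
*For $s>1$, the lower bound on $H_K^{\rm loc}$ already holds for strict local minimizers whose risk is within a factor $1+Ch^{\min(s,\,2s-2)}$ of the global minimum.*

In particular, without scores no rule is uniformly consistent over local minimizers for Lipschitz densities.

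The lower bound comes from tilting the density by a smooth function of size $\varepsilon$. Within one cell the tilt varies by only $\varepsilon h$. Smoothness allows bumps of height $\delta\asymp h^s$ in each cell. When $\varepsilon h\lesssim\delta$, these bumps can cancel the effect of the tilt on the centroids and hold the hypotheses in place.

### 5.3 Global optimality helps below two derivatives

**Proposition 5.4.**

1. *On $\mathcal Y=[0,1]$, for every $s>0$,*
$$H_K^{\rm opt}\asymp K^{-\max(s/2,\ s-1)} .$$
2. *On the quotient of $\mathbb R^2$ by the triangular lattice, with $K=n^2$, we have $H_K^{\rm opt}\ge c\,h^{\max(s/2,\,s-1)}$ for every $s>0$. Hence $H_K^{\rm opt}\asymp K^{-(s-1)/2}$ for $s\ge2$.*

A global minimizer must also beat competitors that transfer hypotheses between distant regions. Heuristically, a transfer across a layer $w$ cells wide costs $1/w$ in strain and $\delta w$ against the bumps, for a total of at least $\sqrt\delta$. The largest undetectable tilt is then $\min(\sqrt\delta,\delta/h)$, and the two terms cross at $s=2$. Proposition B.5 makes this rigorous.

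## 6. Related work

**Densities from quantizers.** The point-density law goes back to Panter and Dite (1951) and Zador (1982); see Graf and Luschgy (2000). The closest work we know is that of Wong (1980, 1984). He used one-dimensional $k$-means for histogram estimation, and proved that the cell lengths are asymptotically proportional to $\rho^{-1/3}$. For $s\le2$, Appendix B.4 gives the optimal rate for inverting this law at the population level. We know of no earlier optimal recovery rates from unweighted quantizers. Reading $\nabla\log\rho$ from the offset of a local mean is the mean-shift idea of Fukunaga and Hostetler (1975).

**Inverse problems.** Liu and Pagès (2020) characterize a distribution by its entire quantization error function. Bourne et al. (2024) recover a Laguerre tessellation from cell volumes and centroids. Here one tessellation is given and the density is unknown.

**Geometry of optimal quantizers.** Lemma B.1 is a uniform version of known estimates (Gruber, 2004; Graf et al., 2012). The first step of Proposition B.5 is a quantitative form of Fejes Tóth's hexagon theorem, in the spirit of Newman (1982) and Bourne et al. (2014). The $\sqrt\delta$ threshold is familiar from elastic chains locked to a periodic substrate (Frank and van der Merwe, 1949), which suggested our construction.

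## 7. Limitations

The rate $H_K^{\rm opt}$ is determined only in the cases listed in Proposition 5.4. In dimension two, we have no matching upper bound for $s<2$. Our lower bound for global minimizers uses a known optimal lattice, whereas in dimension three the body-centred cubic lattice is known to be optimal only among lattices and locally (Aydın and Iacobelli, 2026).

We assume densities bounded away from zero. The full rate in Proposition 5.1 needs a training residual $\eta\lesssim h^{s+1}$, and we have not tested whether neural networks reach this accuracy.

## 8. Conclusion

The hypotheses of a WTA learner determine the gradient of the log-density, and hence the density, to order $h^{s-1}$. The scores fix the normalization in each cell and so prevent errors from accumulating across cells. This gains a factor $h$, and for local minimizers no reconstruction from the hypotheses can replace it.

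## Organization of the Appendix

Appendix A fixes conventions, and Appendix B.1 proves regularity. Appendix B.2 analyses the estimators, Appendix B.3 proves the lower bounds of Proposition 5.3, and Appendices B.4 and B.5 prove Proposition 5.4.

## A. Notations

The $C^s$ norm controls the derivatives of order at most $\lceil s\rceil-1$, and the $(s-\lceil s\rceil+1)$-Hölder seminorm of the highest ones. On a torus, we lift functions and configurations periodically to $\mathbb R^d$.

The risk is linear in its weight, which may be signed or unnormalized. Given a reference configuration $Z$, we write
$$\Delta_\sigma(Z')=\mathcal R(Z';\sigma)-\mathcal R(Z;\sigma).$$

## B. Theoretical results

### B.1 Theoretical setup

**Lemma B.1.** *If $\|\log\rho\|_\infty\le L$, every global minimizer is regular, with $\Lambda$ depending only on $L$ and $\mathcal Y$.*

*Proof.* A minimizer has $K$ distinct points and is centroidal (Graf and Luschgy, 2000, Theorem 4.1). Removing $z_k$ and assigning its cell to $z_j$ therefore costs at most $\gamma_k|z_j-z_k|^2$. Inserting a point at distance $t$ from a configuration gains at least $ct^{d+2}$, from the ball of radius $t/4$ around it.

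At least two thirds of the indices have $\gamma_k\le3/K$. By packing, at least two thirds have another hypothesis within $Ch$. So some removal costs at most $Ch^{d+2}$. Reinserting that point cannot improve $Z$, which gives $\operatorname{dist}(\cdot,Z)\le Ch$ and $\gamma_k\le Ch^d$.

After any removal, a volume count gives a point at distance at least $ch$ from the remaining hypotheses. Hence $\gamma_k|z_j-z_k|^2\ge ch^{d+2}$ for all $j\ne k$. This yields $|z_j-z_k|\ge ch$ and, taking adjacent cells, $\gamma_k\ge ch^d$.

On the cube, at most half the mass of $V_k$ lies within $c'h$ of a given face, for small $c'$. Its centroid $z_k$ is thus at distance at least $c'h/2$ from that face. ∎

### B.2 Distribution estimation

*Proof of Proposition 5.1.* Until $M$ is chosen, dependence on it is shown by a subscript. Since $\langle(y-z_k)\rho\rangle_k=O(\eta)$ and $\rho$ is Lipschitz and bounded below, we have $\langle y-z_k\rangle_k=O(h^2)$. Regularity gives
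$$\Sigma_k:=\langle(y-z_k)(y-z_k)^\top\rangle_k\succeq ch^2I .$$

Fix a block $Q$, and let $P^*$ be the Taylor polynomial of $\rho/\rho(y_Q)$ at $y_Q$ of degree $\lceil s\rceil-1$. On the $O_M(1)$ cells meeting $Q$,
$$\langle(y-z_k)P^*\rangle_k=O_M(h^{s+1}+\eta)=O_M(h^2\tau).$$
By minimality the same bound holds for $P_Q$, and hence for $q=P_Q-P^*$.

Let $G=\sup_Q|\nabla q|$. For large $M$, the concentric double of $Q$ contains these cells. On that double, equivalence of norms on polynomials and $q(y_Q)=0$ give
$$|q|\le CMhG,\qquad|\nabla^2q|\le CG/(Mh).$$
Expanding $q$ at $z_k$,
$$\langle(y-z_k)q\rangle_k=q(z_k)\langle y-z_k\rangle_k+\Sigma_k\nabla q(z_k)+O(h^2G/M).$$
Thus $|\nabla q(z_k)|\le C_M\tau+C(Mh+1/M)G$. Each point of $Q$ is within $\Lambda h$ of one of these $z_k$, so
$$G\le C_M\tau+C(Mh+1/M)G .$$
Choosing $M$ large and then $h$ small gives $G\le C\tau$.

Everywhere on $Q$, we now have $P_Q=\rho/\rho(y_Q)+O(h\tau)$ and $\nabla P_Q=\nabla\rho/\rho(y_Q)+O(\tau)$. This proves the bound on $\hat v$. Integrating it gives
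$$\kappa(a,y)=\frac{\rho(y)}{\rho(a)}\,e^{O(\tau|y-a|)}.$$
Normalizing over $\mathcal Y$, or over each cell, proves the other two bounds. ∎

This gives the upper bounds of Proposition 5.3 for $s>1$. For $s\le1$, use the histogram $\gamma_k/|V_k|$ when scores are given, and the constant $1$ otherwise.

*Proof of Corollary 5.2.* Regular cells are polytopes with boundedly many facets. Their intersections with half-spaces therefore form a class of bounded VC dimension. By the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-1/N$, all sets $A$ in this class satisfy
$$|\mathbb P_N(A)-\mathbb P(A)|\le C\sqrt{\mathbb P(A)\log N/N}+C\log N/N\le Ch^{s+d},$$
where $\mathbb P_N$ is the empirical measure.

Integrating over the offsets of the half-spaces gives $|\int_{V_k}(y-z_k)\,d(\mathbb P_N-\mathbb P)|\le Ch^{s+d+1}$. Hence $\eta\le Ch^{s+1}$, and Proposition 5.1 applies. ∎

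### B.3 Indistinguishable densities

If two densities produce the same observation, every rule errs on one of them by at least half their $L^1$ distance. We construct such pairs.

#### B.3.1 Pinning the hypotheses

Let $Z$ be regular, and put $b=h/\Lambda$ and $r=b/8$. Fix a smooth radial probability density $\varphi$ supported in the unit ball. Define
$$\varphi_k(y)=\varphi\Big(\frac{y-z_k}r\Big),\qquad\Pi=\sum_k\varphi_k,\qquad D(Z')=\sum_k\min\{b,\operatorname{dist}(z_k,Z')\}^2 .$$
Then $\|\Pi\|_{C^s}\le Ch^{-s}$.

**Lemma B.2.** *If $|Z'|\le K$, then $\Delta_\Pi(Z')\ge r^dD(Z')/8$.*

*Proof.* The open balls $B(z_k,b)$ are disjoint. We bound $r^{-d}\Delta_{\varphi_k}$ according to the points of $Z'$ in the $k$th ball.

- If there is one point $z_k+\xi$, with $|\xi|\le b/2$, it is the nearest point throughout the support of $\varphi_k$. The contribution is $|\xi|^2$.
- If there is one point and $|\xi|>b/2$, the contribution is at least $(b/2-r)^2-r^2=b^2/8$.
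- If there is no point, it is at least $(b-r)^2-r^2=3b^2/4$.
- If there are several points, it is at least $-r^2=-b^2/64$.

Compared with their shares of $D/8$, empty balls have a surplus of at least $5b^2/8$, and multiply occupied balls a deficit of at most $9b^2/64$. The empty balls are at least as numerous. ∎

*Lower bound with scores.* Take $Z$ optimal for the uniform density, and build $\Pi,\tilde\Pi$ from two different profiles. Let $\delta=ch^s$ with $c$ small. After normalization, $1+\delta\Pi$ and $1+\delta\tilde\Pi$ belong to $\mathcal F_s$. They have the same cell masses, and $Z$ is optimal for both by Lemma B.2. Their $L^1$ distance is of order $\delta$, so $S_K^{\rm opt}\ge c'h^s$.

#### B.3.2 Hiding a tilt

Fix a smooth nonzero $g$ with mean zero and $|g|\le1$. Let $Z$ be optimal for $\rho_t=1+tg$, where $|t|\le t_0$ and $t_0$ is small. Define
$$\chi(y)=\sum_k\beta_k\cdot\frac{y-z_k}r\,\varphi_k(y),$$
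with the vectors $\beta_k$ determined by
$$\int_{V_k}(y-z_k)(g+\chi)=0. \tag{1}$$
Since $Z$ is centroidal for $\rho_t$,
$$\int_{V_k}(y-z_k)g=\int_{V_k}(y-z_k)\Big(g-\frac{g(z_k)}{\rho_t(z_k)}\rho_t\Big)=O(h^{d+2}).$$
Also $\int_{V_k}(y-z_k)\chi=c_\varphi r^{d+1}\beta_k$ with $c_\varphi>0$. Hence $\beta_k=O(h)$, so $\|\chi\|_\infty\le Ch$ and $\|\chi\|_{C^s}\le Ch^{1-s}$.

Our pair of weights is
$$\sigma^0=\rho_t+\delta\Pi,\qquad\sigma^1=\sigma^0+\varepsilon(g+\chi). \tag{2}$$
They have equal total mass. If $\varepsilon$ and $\delta h^{-s}$ are small and $\varepsilon h\le\delta$, their normalizations belong to $\mathcal F_s$ and are at $L^1$ distance at least $c\varepsilon$. By Lemma B.2, $Z$ is the unique global minimizer for $\sigma^0$.

For displacements $\xi=(\xi_k)$ with $\max|\xi_k|\le b/2$, put
$$E_k(\xi;\sigma)=\int_{V_k}\big(\operatorname{dist}(y,Z+\xi)^2-|y-z_k|^2\big)\sigma .$$
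Write $j\sim k$ if $|z_j-z_k|\le3\Lambda h$. Each $k$ has boundedly many such $j$, and $E_k$ depends only on the corresponding $\xi_j$. Let $U_k=\sum_{j\sim k}|\xi_j|^2$.

**Lemma B.3.** *If $\int_{V_k}(y-z_k)\sigma=0$, then $|E_k(\xi;\sigma)|\le Ch^dU_k\sup_{V_k}|\sigma|$.*

*Proof.* The assumption gives
$$E_k=|\xi_k|^2\int_{V_k}\sigma-\int_{V_k}\max_{j\sim k}\big(|y-z_k-\xi_k|^2-|y-z_j-\xi_j|^2\big)\,\sigma .$$
The term $j=k$ in the maximum is zero. For $j\ne k$, the term is within $Ch\sqrt{U_k}$ of the affine function $|y-z_k|^2-|y-z_j|^2$. This function is nonpositive on $V_k$ and has slope at least $4b$. The positive part of the term is therefore at most $Ch\sqrt{U_k}$, and is supported in a slab of width $C\sqrt{U_k}$. Its integral over $V_k$ is at most $Ch^dU_k$. ∎

**Proposition B.4.** *If $\varepsilon$ and $\varepsilon h/\delta$ are small enough, $Z$ is a strict local minimizer for $\sigma^1$.*

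*Proof.* Put $\sigma=\rho_t+\varepsilon(g+\chi)$ and $w_k=\rho_{t+\varepsilon}(z_k)/\rho_t(z_k)>0$. On $V_k$, the weight $\sigma-w_k\rho_t$ is $O(\varepsilon h)$, and its first moment about $z_k$ vanishes by (1). Lemma B.3 gives
$$E_k(\xi;\sigma)=w_kE_k(\xi;\rho_t)+O(\varepsilon h^{d+1}U_k).$$

For $\lambda>0$, set $\xi^\lambda_j=\xi_j\mathbf 1\{w_j>\lambda\}$. Then $E_k(\xi^\lambda;\rho_t)$ equals $E_k(\xi;\rho_t)$ for $\lambda<\min_{j\sim k}w_j$, and vanishes for $\lambda\ge\max_{j\sim k}w_j$. The interval between these values contains $w_k$ and has length $O(\varepsilon h)$. By Lemma B.3 again,
$$\int_0^\infty E_k(\xi^\lambda;\rho_t)\,d\lambda=w_kE_k(\xi;\rho_t)+O(\varepsilon h^{d+1}U_k).$$

Optimality for $\rho_t$ gives $\sum_kE_k(\xi^\lambda;\rho_t)\ge0$ for every $\lambda$. Summing over $k$ and adding Lemma B.2, we obtain
$$\Delta_{\sigma^1}(Z+\xi)\ge(c\delta-C\varepsilon h)\,h^d\sum_k|\xi_k|^2. \qquad∎$$

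*End of the proof of Proposition 5.3.* Take $\delta=c_1h^{\max(s,1)}$ and $\varepsilon=c_2\delta/h$, with $c_1,c_2$ small. The pair (2) gives $H_K^{\rm loc}\ge c\varepsilon$, as required.

To obtain near-optimality, we choose $t$ by the standard device of touching with a parabola. Let $F(u)=\min_{Z'}\mathcal R(Z';\rho_u)\asymp h^2$, and let $t$ minimize $F(u)+Ah^2u^2$ over $|u|\le t_0$. For a large constant $A$, we have $|t|\le t_0/2$.

The quadratic $u\mapsto\mathcal R(Z;\rho_u)+Ah^2u^2$ lies above $F(u)+Ah^2u^2$ and touches it at $t$. Its minimum is therefore at $t$, which implies
$$\mathcal R(Z;\rho_u)\le F(u)+Ah^2(u-t)^2\qquad(|u|\le t_0).$$
Take $u=t+\varepsilon$. Since $\sigma^1/\rho_u=1+O(\delta)$, the risk of $Z$ for $\sigma^1$ is within a factor $1+C(\delta+\varepsilon^2)$ of the minimum. ∎

### B.4 Global minimizers on the interval

We prove the upper bound of Proposition 5.4(1). For $s>2$ it follows from Proposition 5.1, so let $s\le2$ and put $\delta=h^s\ge h^2$.

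For $|u|\le Ch$, we have $\rho(y+u)=\rho(y)(1+\beta u+O(\delta))$. Here $\beta=(\log\rho)'(y)$ if $s>1$, and $\beta=0$ otherwise. For an interval $J$ of length $O(h)$, put $\lambda(J)=\int_J\rho^{1/3}$. Expanding at the midpoint of $J$ gives
$$\min_z\int_J(y-z)^2\rho=\tfrac1{12}\lambda(J)^3\,(1+O(\delta)). \tag{3}$$

Let $Z$ be optimal and ordered, and put $\lambda_k=\lambda(V_k)\asymp h$. Let $y$ be the common endpoint of $V_k$ and $V_{k+1}$, and let $\ell=|V_{k+1}|$. Expanding at $y$,
$$z_{k+1}-y=\tfrac\ell2\big(1+\tfrac{\beta\ell}6+O(\delta)\big),\qquad\lambda_{k+1}=\rho(y)^{1/3}\ell\big(1+\tfrac{\beta\ell}6+O(\delta)\big).$$
The mirror formulas hold for $V_k$, and $z_{k+1}-y=y-z_k$. Hence $\lambda_{k+1}=\lambda_k(1+O(\delta))$.

Let $n=\lfloor\delta^{-1/2}\rfloor\le K$. On a run of $n$ consecutive cells, $\lambda_k$ varies by $O(h\sqrt\delta)$. If $u$ is its average over the run, then $\sum\lambda_k^3=nu^3(1+O(\delta))$, because the linear terms cancel.

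Take two disjoint runs, with averages $u$ and $v$. Redivide them into $n+1$ and $n-1$ intervals, of equal $\lambda$-measure within each run. Optimality and (3) give
$$0\le\frac{n^3u^3}{(n+1)^2}+\frac{n^3v^3}{(n-1)^2}-nu^3-nv^3+Cn\delta h^3\le2(v^3-u^3)+C'h^3\sqrt\delta .$$
By symmetry, $|u-v|\le Ch\sqrt\delta$. For overlapping runs this already follows from the previous paragraph.

All the $\lambda_k$ thus agree up to a factor $1+O(\sqrt\delta)$. For $y\in V_k$, we also have $\lambda_k^3=|V_k|^3\rho(y)(1+O(h^{\min(s,1)}))$. The probability density proportional to $|V_k|^{-3}$ on $V_k$ is therefore uniformly within $Ch^{s/2}$ of $\rho$. ∎

### B.5 Locking of the optimal lattice

Let $d\in\{1,2\}$. Let $\Gamma$ be $\mathbb Z$ or the triangular lattice of covolume one, and let $K=n^d$. Dilate by $n=1/h$, so that the torus is $\mathbb R^d/n\Gamma$ and cells have size of order one. We use (2) with $t=0$ and $Z=\Gamma/n\Gamma$.

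In these units $b=1/\Lambda$, $\chi=O(h)$, and the derivatives of $g$ of orders one to three are $O(h)$. The quantity $\Delta_1$ is the excess risk for the uniform weight.

**Proposition B.5.** *Every regular $Z'$ with $K$ points satisfies $\Delta_1\ge0$ and*
$$|\Delta_{g+\chi}|\le C\big(\sqrt{\Delta_1D}+hD\big).$$

*Deduction of the lower bounds in Proposition 5.4.* Take $\delta=c_1h^s$ and $\varepsilon=c_2\min(\sqrt\delta,\delta/h)$, with $c_1,c_2$ small. A global minimizer $Z'$ for $\sigma^1$ is regular by Lemma B.1. By Lemma B.2 and Proposition B.5,
$$0\ge\Delta_{\sigma^1}\ge\Delta_1+c\delta D-C\varepsilon\sqrt{\Delta_1D}-C\varepsilon hD\ge\tfrac c2\,\delta D .$$
So $Z'=Z$. The same argument applies to $\sigma^0$, and hence $H_K^{\rm opt}\ge c\varepsilon$.

For $[0,1]$, apply this on $\mathbb R/2\mathbb Z$, with the $2K$ points $(k-\frac12)/K$ and $g(y)=\cos\pi y$. Both weights are even. Reflecting a configuration in $[0,1]$ doubles its risk, so the midpoint grid is optimal for both restrictions to $[0,1]$. ∎

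*Proof of Proposition B.5.* Let $a$ be the minimal distance of $\Gamma$, let $\varsigma$ be the side length of its cell, and let $m$ be the second moment of that cell. Thus $m=1/12$ or $m=5/(18\sqrt3)$. When $d=1$, sides are endpoints, $\varsigma=1$, and all rotations below are the identity.

For $p\in Z'$, write $V_p$ for its cell, $A_p=|V_p|$ and $I_p=\int_{V_p}|y-p|^2$. Sums over $p'$ run over the neighbours sharing a side with $p$.

**Step 1: the excess risk controls the strain.** Let $d=2$, and cut $V_p$ into $\nu_p$ triangles with apex $p$, one for each side. A triangle with area $\alpha$, apex angle $\theta$ and edges $u,v$ at $p$ has second moment
$$\frac\alpha6(u^2+v^2+uv\cos\theta)=\frac{\alpha^2}{\mu(\theta)}+\frac\alpha6(u-v)^2,\qquad\mu(\theta)=\frac{3\sin\theta}{2+\cos\theta}.$$
We have $\mu(\pi/3)=1/(6m)$, and $\mu''=6\sin\theta(\cos\theta-1)/(2+\cos\theta)^3<0$ on $(0,\pi)$. The tangent line $\bar\mu$ at $\pi/3$ therefore satisfies $\bar\mu-\mu\asymp(\theta-\pi/3)^2$ and $\bar\mu(0)>0$. Rewrite the moment as
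$$2m\alpha-m^2\bar\mu+\Big[m^2(\bar\mu-\mu)+\frac{(\alpha-m\mu)^2}\mu+\frac\alpha6(u-v)^2\Big].$$
Let $e_p^2$ be the sum of these nonnegative brackets over the triangles of $V_p$. Then
$$I_p-mA_p=m(A_p-1)+m^2\bar\mu(0)(6-\nu_p)+e_p^2 .$$
Euler's formula on the torus gives $\sum_p(6-\nu_p)\ge0$.

Call $p$ *good* if $e_p\le e_0$, a small constant. Every triangle of a good cell has $\theta=\pi/3+O(e_p)$, $\alpha=1/6+O(e_p)$ and $u-v=O(e_p)$. Hence $\nu_p=6$. The neighbours of $p$ are its mirror images in the sides, so the vectors $p'-p$ are within $O(e_p)$ of a rotated copy of the minimal vectors of $\Gamma$.

For $d=1$, let $u,v$ be the gaps on either side of $p$. Direct calculation gives $I_p-mA_p=2m(A_p-1)+e_p^2$, with
$$e_p^2=\tfrac1{24}\big[(u-1)^2(u+2)+(v-1)^2(v+2)\big].$$
Good points are defined in the same way. Since $\sum A_p=K$, in both dimensions
$$\sum_pe_p^2\le\Delta_1,\qquad I_p-mA_p=\frac{2m}d(A_p-1)+O(e_p^2). \tag{4}$$

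For good $p$, the area is a smooth function of the neighbours. At the lattice cell, moving a neighbour radially moves the corresponding side by half as much. Turning it about $p$ has no first-order effect, by symmetry. Hence
$$A_p-1=\frac\varsigma2\sum_{p'}\big(|p'-p|-a\big)+O(e_p^2). \tag{5}$$

**Step 2: comparison with the lattice sites.** Fix a constant $\eta_0>0$, much smaller than $e_0$ and $b$. Match $z_k$ with the point $z_k+\xi_k\in Z'$ within distance $\eta_0$, if there is one. Otherwise set $\xi_k=0$. There are at most $D/\eta_0^2$ unmatched sites, and equally many unmatched points.

Call $p$ *aligned* if all sites and points within distance $10\Lambda$ of it are matched. In that case, the cells of $p$ and its neighbours are small perturbations of lattice cells. They are good, and their vertices depend smoothly on $\xi$, since exactly $d+1$ lattice cells meet at each vertex.

For aligned $p$, let $\zeta_p$ be the largest $|\xi_j|$ among those nearby sites. For other $p$, set $\zeta_p=1$. Let $\bar e_p$ be the largest value of $e$ at $p$ and its neighbours. Regularity bounds the number of points in any ball of bounded radius, so
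$$\bar e_p\le C\zeta_p,\qquad\sum_p\zeta_p^2\le CD,\qquad\sum_p\bar e_p\zeta_p\le C\sqrt{\Delta_1D}. \tag{6}$$

**Step 3: the excess area is almost a divergence.** We construct a bounded antisymmetric flux $\Phi(p,p')$, depending smoothly on the nearby $\xi_j$ when $p$ is aligned, such that
$$\sum_{p'}\Phi(p,p')=A_p-1+O(\bar e_p\zeta_p). \tag{7}$$

For an orientation-preserving rigid motion $T$ of angle $\omega\in(-\pi,\pi]$, define
$$X_T(y)=R_{-\omega/2}(Ty-y),$$
where $R_\theta$ is the rotation by $\theta$. The gradient of $X_T$ is $R_{\omega/2}-R_{-\omega/2}$, which is antisymmetric.

Fix a smooth even cutoff $\psi$, equal to $1$ near $0$ and supported in $(-\frac1{10},\frac1{10})$. For a rigid copy $\Gamma'$ of $\Gamma$, set
$$q_{\Gamma'}(y)=\sum_{T:\,T\Gamma=\Gamma'}\psi(\omega)\,\psi(|X_T(y)|)\,X_T(y).$$
This field has three properties.

- It is divergence-free. Indeed, antisymmetry gives $\operatorname{div}X_T=0$ and $X_T\cdot\nabla|X_T|^2=0$.
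- At most one term is nonzero at each $y$. Two such motions with $|\omega|<\frac1{10}$ differ by a translation of length at least $a\ge1$.
- The function $q_{v+R\Gamma}(y)$ is smooth in $(v,R,y)$, and is unchanged when the same element of $\Gamma$ is added to $v$ and $y$. It is therefore bounded, with bounded derivatives, for $|y-v|\le C$.

Fix a minimal vector $v_0$ of $\Gamma$. For good $p$, choose the neighbour $p'$ for which $p'-p$ is closest in direction to $v_0$, and let $R_p$ rotate $v_0$ into that direction. Put $q_p=q_{p+R_p\Gamma}$. For adjacent good points, define
$$\Phi(p,p')=\frac12\int_{V_p\cap V_{p'}}(q_p+q_{p'})\cdot\mathbf n,$$
where $\mathbf n$ is the outer normal of $V_p$. Set $\Phi=0$ for all other pairs. Boundedness, antisymmetry and smoothness at aligned points follow from this definition.

We verify (7). If $\bar e_p>e_0$, then $\zeta_p=1$, and (7) holds because all terms are bounded. Otherwise, the divergence theorem gives
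$$\sum_{p'}\Phi(p,p')=\frac12\sum_{p'}\int_{V_p\cap V_{p'}}(q_{p'}-q_p)\cdot\mathbf n. \tag{8}$$
By Step 1, $p'$ is within $O(\bar e_p)$ of $p+R_p\Gamma$. Moreover, $R_p\Gamma$ and $R_{p'}\Gamma$ each have a minimal vector within $O(\bar e_p)$ of $p'-p$. Their orientations thus agree up to $O(\bar e_p)$, and $q_{p'}-q_p=O(\bar e_p)$ on $V_p$. Since also $A_p-1=O(\bar e_p)$, this proves (7) when $p$ is not aligned.

Now let $p=z_k+\xi_k$ be aligned, with neighbour $p'=z_j+\xi_j$. Consider
$$Ty=p+R_p(y-z_k),\qquad T'y=p'+R_{p'}(y-z_j).$$
Near $p$, these motions are within $O(\zeta_p)$ of the identity, and within $O(\bar e_p)$ of each other. For small $\eta_0$ the cutoffs equal $1$, so on $V_p$ the field $q_{p'}-q_p$ equals
$$W:=X_{T'}-X_T=T'-T+O(\bar e_p\zeta_p).$$

In (8), replace the side by the lattice side between $z_k$ and $z_j$, whose normal is $\mathbf n_0=(z_j-z_k)/a$. This changes the integral by $O(\bar e_p\zeta_p)$. Because $W$ is affine with antisymmetric gradient, the new integral equals $\varsigma\,W(z_j)\cdot\mathbf n_0$.

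Finally, $T'z_j-Tz_j=p'-p-aR_p\mathbf n_0$ has size $O(\bar e_p)$, and $R_p\mathbf n_0=\mathbf n_0+O(\zeta_p)$. Therefore
$$W(z_j)\cdot\mathbf n_0=|p'-p|-a+O(\bar e_p\zeta_p).$$
Together with (5) and (8), this proves (7).

**Step 4: summation by parts.** We have the exact identity
$$\mathcal R(Z';g)=m\int g+\sum_pg(p)(I_p-mA_p)+\sum_p\int_{V_p}(g-g(p))\big(|y-p|^2-m\big).$$
Use $\int g=0$, equations (4), (6) and (7), and the antisymmetry of $\Phi$. They give
$$\mathcal R(Z';g+\chi)=\sum_pF_p+O\big(\sqrt{\Delta_1D}\big),$$
where
$$F_p=\frac md\sum_{p'}\big(g(p)-g(p')\big)\Phi(p,p')+\int_{V_p}(g-g(p))\big(|y-p|^2-m\big)+\int_{V_p}|y-p|^2\chi .$$

Every $F_p$ is $O(h)$. If $p=z_k+\xi_k$ is aligned, then $F_p=F^k(\xi)$ for a fixed smooth function $F^k$ of the nearby displacements, whose derivatives up to order two are $O(h)$. For the first two terms, this follows from the bounds on the derivatives of $g$. For the last, $V_p$ contains the support of $\varphi_k$ and meets no other bump.

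Let $\ell(\xi)=\sum_k\big(F^k(0)+dF^k(0)\xi\big)$, an affine function that does not depend on $Z'$. Taylor's formula has error $O(h\zeta_p^2)$ at each aligned point. The remaining $O(D)$ points and sites contribute $O(h)$ each. Hence
$$|\mathcal R(Z';g+\chi)-\ell(\xi)|\le C\big(\sqrt{\Delta_1D}+hD\big). \tag{9}$$

It remains to identify $\ell$. Taking $Z'=Z$ gives $\ell(0)=\mathcal R(Z;g+\chi)$. Next take $Z'=Z+u\xi$, with $\xi$ arbitrary and $u\to0$. These configurations are regular, since $\Lambda\ge3$. We have $D=O(u^2)$, and Lemma B.3 with (1) shows that $\Delta_1$ and $\Delta_{g+\chi}$ are also $O(u^2)$. By (9), the linear part of $\ell$ vanishes. Thus $\ell\equiv\mathcal R(Z;g+\chi)$, and (9) is the claimed inequality. ∎
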